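# Dominating Equal Randomization with Response-Adaptive Randomization: Exact Designs and Maximal Patient Benefit

Claude

*Autonomous unpublished manuscript*

## Abstract

Response-adaptive randomization (RAR) is meant to give more patients the better treatment, but it can also make it more likely that many receive the worse one. We ask whether this excess risk can be removed altogether, and how much patient benefit then remains. We call a design *dominant* if, for all treatment effects and sample sizes, its sequence of allocated treatments is stochastically at least as good as under independent equal randomization. For any number of groups, with binary outcomes or normal outcomes of known common variance, we characterize the limiting allocation proportions of dominant designs by explicit Kullback–Leibler inequalities. The same inequalities restrict the expected proportions at every sample size. A single exactly dominant design asymptotically attains the best permitted allocation at every parameter value, with pointwise asymptotically valid Wald intervals. With two groups, the maximal share of the better treatment is about $1/2+\Delta/4$ for a small standardized effect $\Delta$, and it is always below 89% for binary outcomes. A simple two-group design based on $p$-values is dominant for arbitrary block sizes. With slowly growing blocks it attains the maximal share for response rate differences up to $1/2$ and standardized mean differences up to $4/3$. For binary outcomes, no prior or burn-in makes Thompson sampling or null hypothesis Bayesian RAR dominant, unless it reduces them to equal randomization.

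## 1 Introduction

The ethical case for response-adaptive randomization (RAR) is that patients should benefit from what the trial has already learned (Thompson, 1933). A central objection is that this benefit holds only on average. Thall et al. (2015) showed by simulation that Bayesian RAR can be much more likely than equal randomization to produce an imbalance in favor of the inferior treatment. Robertson et al. (2023) found that this risk depends strongly on the design and the effect size, and called for further research on it.

The usual remedies are burn-in periods, capping, and power transformations of the randomization probabilities (Wathen and Thall, 2017). Pawel and Held (2025) proposed a coherent alternative, null hypothesis Bayesian RAR, which gives positive prior probability to equal effectiveness. Raising this probability reduced imbalance toward the inferior treatment in their simulations. For their smaller effect size, however, the risk mostly remained above that of equal randomization. It is therefore natural to ask whether an adaptive design can avoid any increase in risk, and how far it can then favor the better treatment.

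Existing theory addresses related questions. Modified forms of Thompson sampling have asymptotically deterministic sample sizes and permit Wald inference (Halder et al., 2025; Yan and Zhong, 2026; Cuonzo et al., 2026). There are also lower bounds on the variability of the allocation (Hu et al., 2006; Chen and Lu, 2026). Closest to our question, Fan and Glynn (2021) showed that regret-optimal bandit algorithms have heavy-tailed regret, and Simchi-Levi et al. (2023) determined the order of the best tail compatible with a given sublinear expected regret. Imbens et al. (2025) studied uniform improvement on equal randomization, with the error exponent of the final treatment selection as the criterion. These results do not compare the full distribution of the allocation with that under equal randomization.

In this paper, we require that comparison to favor RAR at every parameter value and every sample size. For binary outcomes and for normal outcomes with known common variance, we determine the maximal long-run patient benefit under this requirement and construct a design that attains it. The null hypothesis is central to the answer. When it holds, the allocation sequence must have exactly the distribution of equal randomization. When it fails, the allocation may be only as improbable under equal randomization as the outcomes are under the null hypothesis.

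Section 2 defines dominance and states the main results, and Section 3 gives the designs. Section 4 draws consequences for Bayesian RAR, Section 5 gives numerical values, and Section 6 discusses limitations. All proofs are in the appendices.

## 2 Dominant RAR

Consider $G\ge2$ groups, one of which may be a control. An outcome in group $i$ has mean $\theta_i$, and larger values are better. Throughout, outcomes are either Bernoulli with $\theta\in\Theta=(0,1)^G$, or normal with variance one and $\theta\in\Theta=\mathbb R^G$. The null hypothesis is $H_0\colon\theta_1=\dots=\theta_G$.

A design chooses the group $A_t$ of patient $t$ from earlier allocations, earlier outcomes, and auxiliary randomness. The outcome $Y_t$ is then a fresh draw from that group. We write $N(n)$ for the vector of group sizes after $n$ patients. *Equal randomization* means independent allocations $U_1,U_2,\dots$ with probabilities $u=(1/G,\dots,1/G)$.

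**Definition.** A design is *dominant* if
$$
\mathbb E_\theta f(\theta_{A_1},\dots,\theta_{A_n})\ \ge\ \mathbb E f(\theta_{U_1},\dots,\theta_{U_n}) \tag{1}
$$
for every $\theta\in\Theta$, every $n$, and every coordinatewise nondecreasing $f$. It is *outcome dominant* if the same comparison with equal randomization holds for $f(Y_1,\dots,Y_n)$.

Two distributions on a finite partially ordered set are stochastically ordered if and only if they have an ordered coupling (Strassen, 1965). Hence (1) says that the trial can be coupled with equal randomization so that no patient receives a worse treatment. In particular, for every $k$, the probability that at least $k$ patients receive an inferior treatment does not increase. For binary outcomes, outcome dominance gives the same guarantee for the number of failures.

The answer is simplest for two groups with $\theta_1>\theta_2$. Let $d(a,b)$ be the Kullback–Leibler (KL) divergence between outcome distributions with means $a$ and $b$. For a share $p$ of patients in group 1, put $\bar\theta=p\theta_1+(1-p)\theta_2$ and
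$$
I(p)=p\,d(\theta_1,\bar\theta)+(1-p)\,d(\theta_2,\bar\theta),\qquad D(p)=\log2-h(p),
$$
where $h(p)=-p\log p-(1-p)\log(1-p)$. The maximal share of a dominant design turns out to be the unique solution $p^*\in(1/2,1)$ of
$$
D(p^*)=I(p^*). \tag{2}
$$
To leading order, $nI(p)$ is the log Bayes factor against $H_0$, and $e^{-nD(p)}$ is the probability that equal randomization produces the share $p$.

### 2.1 More than two groups

A *ranking* $\sigma$ lists the groups from best to worst. Let
$$
\Theta_\sigma=\{\lambda\in\Theta:\lambda_{\sigma(1)}\ge\dots\ge\lambda_{\sigma(G)}\}.
$$
For vectors with equal totals, write $z\preceq_\sigma x$ if $\sum_{i\le j}z_{\sigma(i)}\le\sum_{i\le j}x_{\sigma(i)}$ for all $j$. We call these sums the *leading sums*. For a probability vector $\rho$, define
$$
D_\sigma(\rho)=\min_{q\preceq_\sigma\rho}\mathrm{KL}(q,u),\qquad
J_\sigma(\rho,\theta)=\inf_{\lambda\in\Theta_\sigma}\sum_{i}\rho_i\,d(\theta_i,\lambda_i),
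$$
where $q$ ranges over probability vectors. The first quantity measures how improbable it is for equal randomization to do as badly as $\rho$ if $\sigma$ is the true ranking. The second is the evidence per patient against $\sigma$. We also evaluate $J_\sigma$ at counts and sample means. Set
$$
\mathcal R(\theta)=\{\rho: D_\sigma(\rho)\le J_\sigma(\rho,\theta)\text{ for every ranking }\sigma\}. \tag{3}
$$
This set is compact and convex, contains $u$, and gives every group a positive share. For two groups with $\theta_1>\theta_2$, it is the interval $1/2\le\rho_1\le p^*$ (Appendix A).

### 2.2 Maximal patient benefit

Let $V(\theta)$ be the maximum of the mean outcome $\rho^\top\theta$ over $\mathcal R(\theta)$. Let $\rho^*(\theta)$ be the maximizer of smallest Euclidean norm.

**Theorem 1.** *Every dominant design satisfies $\mathbb E_\theta N(n)/n\in\mathcal R(\theta)$ for all $\theta$ and $n$. Its expected mean outcome is therefore at most $V(\theta)$. Under $H_0$, its allocations are independent and uniform.*

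The restriction in Theorem 1 is the only one that persists in the long run.

**Theorem 2.** *The following hold for every $G\ge2$ and both outcome models.*

*(a) There is a dominant design, depending on neither $\theta$ nor the final sample size, under which $N(n)/n\to\rho^*(\theta)$ almost surely for every $\theta\in\Theta$.*

*(b) Under this design and every fixed $\theta$, the standardized group means are asymptotically independent and standard normal. Wald intervals for the means and their differences thus have asymptotically correct coverage.*

*(c) For any given $\theta$ and $\rho\in\mathcal R(\theta)$, some dominant design has $N(n)/n\to\rho$ almost surely under $\theta$.*

*For binary outcomes, the designs in (a) and (c) are also outcome dominant.*

The optimum is explicit for small effects. Let $\theta_i=\theta_0+\varepsilon\beta_i$ for a fixed nonzero $\beta$ with $\sum_i\beta_i=0$, and let $\tau$ be the outcome standard deviation at $\theta_0$. As $\varepsilon\downarrow0$,
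$$
\rho_i^*(\theta)=\frac1G\Big(1+\frac{\theta_i-\theta_0}{\tau}\Big)+o(\varepsilon). \tag{4}
$$
For two groups this gives $p^*=1/2+\Delta/4+o(\Delta)$ with $\Delta=(\theta_1-\theta_2)/\tau$.

## 3 Constructing dominant designs

Our designs enroll patients in blocks of prespecified sizes. For each block we draw a *composition*, the vector of its group sizes, and put the assignments in uniformly random order.

For two groups there is a simple rule, which we call the *$p$-value design*. The first block is equally randomized. After block $k$, compute from that block alone the one-sided $p$-value $v_k$ for $H_0$ against $\theta_1>\theta_2$. For normal outcomes, use the $z$-test. For binary outcomes, use the randomized version of Fisher's exact test,
$$
v_k=\Pr(W>y)+\xi_k\Pr(W=y).
$$
Here $y$ is the number of successes in group 1, $W$ has its hypergeometric null distribution, and $\xi_k$ is an independent uniform variable on $(0,1)$. If a group is empty, put $v_k=\xi_k$. The next block, of size $m_{k+1}$, assigns to group 1
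$$
\min\{x:\Pr(B>x)\le v_k\},\qquad B\sim\mathrm{Bin}(m_{k+1},1/2), \tag{5}
$$
of its patients. With blocks of 20, for example, a $p$-value of 0.5 gives a 10:10 split and a $p$-value of 0.1 gives 13:7. The conditional uniformity of stagewise $p$-values is familiar from adaptive testing (Bauer and Köhne, 1994). Here it is used to generate the allocation.

**Theorem 3.** *The $p$-value design is dominant for any block sizes, and outcome dominant for binary outcomes. Suppose also that $m_k/\log k\to\infty$ and $m_{k+1}/m_k\to1$. Then the share of the better treatment converges almost surely to $p^*$, provided $0<|\theta_1-\theta_2|\le1/2$ for binary outcomes or $0<|\theta_1-\theta_2|\le4/3$ for normal outcomes.*

### 3.1 More than two groups

With more groups, one composition must be favorable under whichever of the $G!$ rankings is true, and a single quantile transformation no longer suffices. The following construction covers every $G\ge2$ and all effect sizes.

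Consider a block of size $m$. Let $\mu$ be the multinomial distribution of its composition under equal randomization, and let
$$
T=\{z:|z_i/m-1/G|\le m^{-3/8}\text{ for all }i\}
$$
be the set of typical compositions. Suppose the preceding block has size $M\in[m,m^2]$, composition $a$, group means $\hat\theta$, and outcome total $s$. Let $x$ be a *proposed* composition for the new block, fixed before the outcomes of the preceding block are seen.

Call a ranking $\sigma$ *adverse* if $z\preceq_\sigma x$ fails for some $z\in T$. The proposal is supported on the event
$$
E=\{J_\sigma(a,\hat\theta)\ge mD_\sigma(x/m)+\sqrt m\ \text{ for every adverse }\sigma\}.
$$
Let $\alpha=\Pr(E\mid a,s,H_0)$, which by sufficiency does not depend on the common mean. The new composition is drawn by one of two steps.

*Transfer step.* With probability $1-1/m$, draw it from
$$
Q(z)=\mu(z)+(\mathbf 1_E-\alpha)\{\mu(T)\mathbf 1(z=x)-\mu(z)\mathbf 1(z\in T)\}. \tag{6}
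$$

*Comparison step.* With probability $1/m$, draw $m-1$ assignments by equal randomization. For the last one, pick groups $i$ and $j$ independently and uniformly, and pick one outcome at random from each in the preceding block. Assign $j$ if its outcome is strictly larger, and $i$ otherwise.

If a group was empty in the preceding block, or if $m$ is below the constant $m_0$ of Lemma 2, draw from $\mu$ instead.

When $E$ occurs, (6) moves almost all typical mass to $x$. Otherwise it moves a little mass from $x$ to $T$. These transfers cancel exactly under $H_0$. Under other parameters they may leave a small error in the harmful direction, which the comparison step outweighs.

The full design runs in stages $\ell=1,2,\dots$, with $m=\ell^8$ and $\kappa=1/\ell$. A stage opens with two equally randomized blocks of size $\ell m$. Let $\tilde\theta$ be the group means in the first of them, and let
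$$
\tilde\rho=\arg\max\{\rho^\top\tilde\theta-\sqrt\kappa\,\|\rho\|^2:\rho\in\mathcal R(\tilde\theta)\}. \tag{7}
$$
The proposal $x$ is a composition nearest to
$$
m\{(1-\kappa)\tilde\rho+\kappa u+\kappa^2\tilde\theta^\circ\},
$$
where the superscript $\circ$ means that the average of the coordinates is subtracted. If $\tilde\theta$ is undefined or outside $\Theta$, use any fixed composition. The stage continues with $\ell^2$ blocks of size $m$, each drawn from its predecessor as above with proposal $x$. Appendices C and D show that this design proves Theorem 2.

## 4 Consequences for Bayesian RAR

A *posterior-averaged rule* specifies a probability vector $w(\theta)$ that would be used if $\theta$ were known. It allocates the next patient with probabilities $\mathbb E\{w(\theta)\mid\text{data}\}$. In Thompson sampling, $w$ selects the best group. In null hypothesis Bayesian RAR, $w=u$ under $H_0$ and $w$ selects the best group otherwise.

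**Proposition 4.** *Let outcomes be binary, and take any prior on $\Theta$ under which $\mathbb E[\{w(\theta)-u\}^\top\theta]>0$. The posterior-averaged rule is not dominant, with or without an equally randomized burn-in of fixed length.*

This covers both methods whenever $\Pr(H_0)<1$. One might hope to gain much more benefit by controlling only imbalance in the wrong direction, and only up to a factor. The next result rules this out for two groups.

**Proposition 5.** *Let $G=2$, and fix $n$ and $C\ge1$. Suppose that, for all unequal means and all $k>n/2$, the probability that at least $k$ of the $n$ patients receive the inferior treatment is at most $C$ times its value under equal randomization. Then, for $\theta_1>\theta_2$, the expected share $p$ of group 1 satisfies $p\le1/2$ or*
$$
D(p)\le I(p)+\frac{\log\{C(n+1)\}}{n}.
$$

Suppose the expected share of the better treatment converges to more than $p^*$ at even one parameter value. Then the worst-case ratio of these risks to those of equal randomization grows exponentially in $n$. This applies to Bernoulli Thompson sampling with uniform priors, whose share tends to one (Agrawal and Goyal, 2012).

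## 5 Numerical illustration

Table 1 gives solutions of (2) for binary outcomes. The first two rows are the two-group alternatives simulated by Pawel and Held (2025). For comparison, it shows the limit of the randomized play-the-winner rule (Wei and Durham, 1978) and the square-root target of Rosenberger et al. (2001).

**Table 1.** Limiting share of patients receiving the better treatment.

| $\theta_1$ | $\theta_2$ | Best dominant design | Play-the-winner | Square-root target |
|---|---|---|---|---|
| 0.35 | 0.25 | 55.4% | 53.6% | 54.2% |
| 0.45 | 0.25 | 60.2% | 57.7% | 57.3% |
| 0.80 | 0.20 | 76.1% | 80.0% | 66.7% |

In the first two scenarios, dominance permits more long-run benefit than either classical allocation. In the third, play-the-winner exceeds $p^*$, so Proposition 5 applies to it.

For binary outcomes, $I(p)$ is the mutual information between group and outcome, so $I(p)\le h(p)$. Equation (2) then gives $h(p^*)\ge(\log2)/2$, and hence $p^*<0.89$. The supremum, about $0.88997$, is approached as $(\theta_1,\theta_2)\to(1,0)$. A design whose share converges to the customary cap of 90% therefore cannot be dominant.

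## 6 Discussion

In the two models considered, RAR need not increase the risk of harmful allocation. Avoiding any increase has a definite price. Every treatment must keep a positive share of the patients, and (3) says exactly which shares are possible. The bound uses the standard change-of-measure method for bandits (Lai and Robbins, 1985; Garivier et al., 2019). The idea that KL divergence is the rate at which one statistical experiment can be converted into another is also known (Wang and Wilde, 2019). The main work here is to reach that rate while preserving exact stochastic order for all parameters and rankings.

Several limitations remain. Dominance and the upper bound hold in finite samples, but attainment is asymptotic. The blocks in Section 3.1 were chosen to simplify the proof and are far too large for practice. The $p$-value design can be run with small blocks, but we have not evaluated its finite-sample benefit or power. All our designs need the outcomes of one block before the next begins, and we assume no time trends.

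The comparator also matters. Against a design with exactly $n/2$ patients in each of two groups, dominance would force the same final group sizes, because an event that is impossible under one parameter is impossible under all. Finally, dominance constrains even very small probabilities. We have not determined the maximal benefit under an additive tolerance, or under outcome dominance alone.

## Appendix A: The attainable region and the upper bounds

### A.1 Properties of the region

The function $D_\sigma$ is convex and lower semicontinuous, as a partial minimum of a continuous convex function over a compact convex set. The function $J_\sigma(\cdot,\theta)$ is an infimum of linear functions, so it is concave and upper semicontinuous. Thus $\mathcal R(\theta)$ is compact and convex. It contains $u$ because $D_\sigma(u)=0$.

Clipping the coordinates of $\lambda$ to $[\min_i\theta_i,\max_i\theta_i]$ keeps $\lambda$ in $\Theta_\sigma$ and increases no divergence. Near any $\theta\in\Theta$, the infimum in $J_\sigma$ may therefore be taken over a fixed compact set. It follows that $J_\sigma(\rho,\cdot)$ is locally Lipschitz, uniformly over probability vectors $\rho$. It also follows that $J_\sigma(u,\theta)>0$ whenever $\theta\notin\Theta_\sigma$.

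Suppose $\rho_i=0$. Rank $i$ first and the other groups in their true order. Then $J_\sigma=0<D_\sigma$, so $\rho\notin\mathcal R(\theta)$.

Let $\sigma_0$ list the groups in increasing order of $\rho_i$. Every $q\preceq_{\sigma_0}\rho$ majorizes $\rho$, and so
$$
D_{\sigma_0}(\rho)=\mathrm{KL}(\rho,u). \tag{8}
$$
In particular, $\mathcal R(\theta)=\{u\}$ under $H_0$.

For two groups with $\theta_1>\theta_2$, the true ranking imposes $\rho_1\ge1/2$. For the reverse ranking, the infimum in $J_\sigma$ is attained at the pooled mean, and the constraint becomes $D(\rho_1)\le I(\rho_1)$. The convex function $D-I$ is negative at $1/2$ and positive at $1$. It therefore has a unique root between them.

To prove (4), combine (8) with the choice $\lambda=(\theta_0,\dots,\theta_0)$. Every $\rho\in\mathcal R(\theta)$ then satisfies $\mathrm{KL}(\rho,u)\le\sum_i\rho_id(\theta_i,\theta_0)$. Taylor expansion gives
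$$
\|\rho-u\|\le\varepsilon\|\beta\|/(G\tau)+o(\varepsilon).
$$
Conversely, fix $0<c<1$ and take $\rho=u+c\varepsilon\beta/(G\tau)$. Let $\Pi\beta$ be the Euclidean projection of $\beta$ onto the cone of vectors ordered by $\sigma$. It has sum zero and nonnegative leading sums, so
$$
u+c\varepsilon(\beta-\Pi\beta)/(G\tau)\preceq_\sigma\rho.
$$
If $\Pi\beta=\beta$, then $D_\sigma(\rho)=0$. Otherwise, with $b=\|\beta-\Pi\beta\|^2/(2G\tau^2)>0$,
$$
D_\sigma(\rho)\le c^2b\varepsilon^2+o(\varepsilon^2),\qquad J_\sigma(\rho,\theta)=b\varepsilon^2+o(\varepsilon^2).
$$
Thus $\rho\in\mathcal R(\theta)$ for small $\varepsilon$. Letting $c\uparrow1$ shows that $(\rho^*-u)^\top\beta\ge\varepsilon\|\beta\|^2/(G\tau)-o(\varepsilon)$. Together with the norm bound, this gives (4).

### A.2 Proof of Theorem 1

Fix $n$, $\theta$, and $\sigma$, and put $\rho=\mathbb E_\theta N(n)/n$. Write $P_\theta$ for the distribution of the first $n$ allocations and outcomes. Let $\lambda\in\Theta_\sigma$ have distinct coordinates.

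By Strassen's theorem, some Markov kernel turns $(A_1,\dots,A_n)$ into a sequence $(U_1',\dots,U_n')$ that is independent and uniform under $\lambda$, with each $U'_t$ ranked no higher than $A_t$. Apply the same kernel under $\theta$. Since $P_\theta$ and $P_\lambda$ are equivalent, the ordering still holds almost surely. The average $q$ of the marginal distributions of the $U_t'$ under $\theta$ therefore satisfies $q\preceq_\sigma\rho$.

Subadditivity and concavity of entropy, data processing, and the chain rule give
$$
n\,\mathrm{KL}(q,u)\le\mathrm{KL}\{\mathrm{law}_\theta(U'),u^{\otimes n}\}\le\mathrm{KL}(P_\theta,P_\lambda)=n\sum_i\rho_i\,d(\theta_i,\lambda_i).
$$
Such $\lambda$ are dense in $\Theta_\sigma$, so $D_\sigma(\rho)\le J_\sigma(\rho,\theta)$.

Now let $\lambda$ tend to a point of $H_0$. By continuity, the null distribution of the allocation sequence dominates $u^{\otimes n}$ in the coordinatewise order induced by $\sigma$. The same is true for the reverse of $\sigma$. Stochastic order is antisymmetric, so the two distributions are equal. ∎

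### A.3 Proof of Proposition 4

Suppose the rule is dominant. Let $n$ be the length of the burn-in, or $n=1$ if there is none. Condition on the first $n$ patients all entering group $i$. This event has positive probability and does not depend on their outcomes.

The next allocation probability $\pi_i$ is a function of their number of successes. By Theorem 1, its expectation is $1/G$ for every common success probability. Completeness of the binomial family gives $\pi_i\equiv1/G$. Averaging over the prior and these outcomes,
$$
0=\mathbb E\{(\pi_i-1/G)Y_1\}=\mathbb E[\{w_i(\theta)-1/G\}\theta_i].
$$
Summing over $i$ contradicts the assumption. ∎

### A.4 Proof of Proposition 5

Put $g(p)=D(\max\{p,1/2\})$, which is convex, and let $\lambda_1<\lambda_2$. The assumption and the Chernoff bound give $P_\lambda(N_1=k)\le Ce^{-ng(k/n)}$ for $k>n/2$. For other $k$ this bound is trivial. Hence $\mathbb E_\lambda e^{ng(N_1/n)}\le C(n+1)$.

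Apply the inequality $\mathbb E_\theta F\le\mathrm{KL}(P_\theta,P_\lambda)+\log\mathbb E_\lambda e^F$ to $F=ng(N_1/n)$. By Jensen's inequality,
$$
g(p)\le p\,d(\theta_1,\lambda_1)+(1-p)\,d(\theta_2,\lambda_2)+\log\{C(n+1)\}/n.
$$
Let both coordinates of $\lambda$ tend to $\bar\theta$. ∎

## Appendix B: Block designs and the two-group rule

In our designs, later compositions depend on a block only through the unordered outcomes in each of its groups. Let $X_k$ be the composition of block $k$. Let $\mathcal H_k$ contain the full history before block $k$, together with $X_k$ and the outcome total of block $k$. Take $\mathcal H_0$ to be trivial. A set $L$ of compositions is *$\sigma$-lower* if $z\preceq_\sigma x\in L$ implies $z\in L$.

**Lemma 1.** *Suppose that, for all $k\ge0$, all $\sigma$, all $\theta\in\Theta_\sigma$, and all $\sigma$-lower sets $L$,*
$$
\Pr_\theta(X_{k+1}\in L\mid\mathcal H_k)\le\mu(L), \tag{9}
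$$
*where $\mu$ is the equal-randomization distribution for block $k+1$. Then the design is dominant. For binary outcomes it is also outcome dominant.*

*Proof.* Given $\mathcal H_k$, Strassen's theorem couples $X_{k+1}$ with $Z\sim\mu$ so that $Z\preceq_\sigma X_{k+1}$. Sort both lists of assignments from best to worst. The list for $X_{k+1}$ is then at least as good in every position. Apply the same uniform permutation to both lists, which turns the list for $Z$ into equal randomization. Thus block $k+1$ dominates equal randomization conditionally on $\mathcal H_k$.

The order of the assignments in block $k$ is conditionally independent of $X_{k+1}$. The conclusion therefore also holds given all earlier allocations. Now replace the blocks by independent equally randomized blocks, one at a time and starting from the last, as in Kamae et al. (1977). No replacement increases the expectation of a nondecreasing function. This proves (1), including for $n$ inside a block.

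For binary outcomes, condition on the composition and group totals of block $k$. By exchangeability, its outcome sequence is uniform among sequences with the given overall total. That sequence is therefore independent of $X_{k+1}$ given $\mathcal H_k$. The expectation of a nondecreasing function of independent Bernoulli variables is nondecreasing in their means. Hence the outcomes of block $k+1$ dominate those under equal randomization, given all earlier outcomes. The same replacement argument applies. ∎

### Proof of Theorem 3

*Dominance.* Given $\mathcal H_k$, the $p$-value $v_k$ is uniform under $H_0$. By the monotone likelihood ratio property of the normal and noncentral hypergeometric families, it is stochastically no larger than uniform if $\theta_1\ge\theta_2$, and no smaller if $\theta_1\le\theta_2$. The count (5) is at least $x$ exactly when $v_k<\Pr(B\ge x)$. This gives (9).

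*The recursion.* By symmetry, assume $\theta_1>\theta_2$. We first note that
$$
\max_pI(p)\le\log(5/4)<D(5/6). \tag{10}
$$
For normal outcomes, $I(p)\le(\theta_1-\theta_2)^2/8\le2/9$. For binary outcomes, $I(p)$ is convex in $\theta$, so it suffices to check the vertices $(1/2,0)$ and $(1,1/2)$. These are symmetric, and at the first,
$$
I(p)\le p\,d(1/2,1/5)+(1-p)\,d(0,1/5)=\log(5/4).
$$

Let $p_k$ be the share of group 1 in block $k$. We claim that, almost surely,
$$
-m_k^{-1}\log v_k=I(p_k)+o(1). \tag{11}
$$
For normal outcomes, $\Phi^{-1}(1-v_k)$ equals $\{2m_kI(p_k)\}^{1/2}$ plus a standard normal error. The errors are $O(\sqrt{\log k})$ almost surely, which gives (11).

For binary outcomes, write $m=m_k$ and let $\hat I$ be $I(p_k)$ evaluated at the sample proportions. The hypergeometric probability of the observed table is $e^{-m\hat I}$ times two binomial probabilities divided by a third, each evaluated at its mean. Each of these lies in $[1/(m+1),1]$. For fixed margins, $\hat I$ increases as the table moves away from equal proportions. Consequently,
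$$
v_k\ge\xi_k(m+1)^{-2}e^{-m\hat I},\qquad\text{and}\qquad v_k\le(m+1)^2e^{-m\hat I}\ \text{ if }\hat\theta_1\ge\hat\theta_2.
$$
Almost surely, $\xi_k\ge k^{-2}$ eventually. Fix $0<\eta<1/2$. Along blocks with $p_k\in[\eta,1-\eta]$, Hoeffding's inequality and the Borel–Cantelli lemma give $\hat\theta\to\theta$, so (11) holds there. Along the other blocks, both $I(p_k)$ and $-m^{-1}\log v_k$ lie in $[0,h(\eta)+o(1)]$. Letting $\eta\downarrow0$ proves (11).

Since $v_k$ is stochastically no larger than uniform, $v_k\le1-k^{-2}$ eventually. Hence $p_{k+1}\ge1/2-o(1)$. For $B\sim\mathrm{Bin}(m,1/2)$ and integers $m/2\le x\le m$,
$$
(m+1)^{-1}e^{-mD(x/m)}\le\Pr(B\ge x)\le e^{-mD(x/m)}.
$$
Combining this with (5), (10), and (11) yields $D(p_{k+1})=I(p_k)+o(1)$.

*Convergence.* By (10), $\limsup p_k<5/6$. Then $I(p_k)$ is eventually bounded away from zero, so $\liminf p_k>1/2$. Thus $p_k$ eventually stays in a compact subinterval of $(1/2,5/6)$, which we may take to contain $p^*$.

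The function $I$ is concave and vanishes at $0$ and $1$. The function $D$ is a power series in $(p-1/2)^2$ with nonnegative coefficients and no constant term. On this interval, therefore,
$$
|(\log I)'(p)|\le\frac1{1-p}<6<\frac2{p-1/2}\le(\log D)'(p).
$$
By the mean value theorem, the errors $e_k=|\log D(p_k)-\log D(p^*)|$ satisfy $e_{k+1}\le ce_k+o(1)$ for some $c<1$. Hence $p_k\to p^*$. Since $m_{k+1}/m_k\to1$, an unfinished block is asymptotically negligible, and $N_1(n)/n\to p^*$. ∎

## Appendix C: Dominance with any number of groups

**Lemma 2.** *There is an $m_0$, depending only on $G$, with the following property. Let $m\ge m_0$ and $m\le M\le m^2$, and let all $a_i$ be positive. For every proposal $x$, formula (6) defines a probability distribution, and the mixture of the transfer and comparison steps satisfies (9).*

*Proof.* Fix $\sigma$, $\theta\in\Theta_\sigma$, and a $\sigma$-lower set $L$. Probabilities are conditional on $\mathcal H_k$ unless stated otherwise, so $a$, $s$, and $x$ are fixed. "Large $m$" always refers to a threshold depending only on $G$. Put
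$$
\epsilon=e^{-\sqrt m/2},\qquad L_x=\{z:z\preceq_\sigma x\}.
$$

Let $\sigma_0$ list the groups in increasing order of $x_i$. Its first group has $x_i\le m/G$, whereas for large $m$ some $z\in T$ has $z_i>m/G$. So $\sigma_0$ is adverse. For binary outcomes with $s\in\{0,M\}$, the event $E$ is therefore impossible and both steps draw from $\mu$. We exclude this case below.

*Step 1: Unwarranted support is rare.* We show that, for large $m$,
$$
\alpha\le\epsilon\mu(x),\qquad\text{and}\qquad \Pr_\theta(E)\le\epsilon\mu(L_x)\ \text{ if }\sigma\text{ is adverse}. \tag{12}
$$
Let $\sigma$ be adverse and put $t=mD_\sigma(x/m)+\sqrt m$. Note that $t\le M(1+\log G)$.

For binary outcomes, adding a constant to all log odds changes neither their ranking nor the distribution given $s$. Choose the constant so that the resulting parameter $\theta'$ has expected total $s$. A sum of independent Bernoulli variables with integer mean has a mode at that mean (Darroch, 1964). So the total $s$ has probability at least $1/(M+1)$ under $\theta'$. Before conditioning on $s$, each vector of success counts has probability at most
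$$
\exp\Big\{-\sum_ia_id(\hat\theta_i,\theta_i')\Big\}\le e^{-J_\sigma(a,\hat\theta)}.
$$
There are at most $(M+1)^G$ such vectors, so $\Pr_\theta(E)\le(M+1)^{G+1}e^{-t}$.

For normal outcomes, $E$ depends only on differences of group means and is independent of $s$. Moreover, $J_\sigma(a,\hat\theta)\le\sum_ia_i(\hat\theta_i-\theta_i)^2/2$, which before conditioning on $s$ is distributed as $\chi^2_G/2$. The Chernoff bound with exponent $1-1/M$ gives $\Pr_\theta(E)\le eG\,M^{G/2}e^{-t}$.

Every composition satisfies $\mu(z)\ge(m+1)^{-G}e^{-m\mathrm{KL}(z/m,u)}$ (Cover and Thomas, 2006, Chapter 11). Let $q$ attain $D_\sigma(x/m)$, and round the leading sums of $mq$ down. This gives $z\in L_x$ with $|z_i/m-q_i|\le1/m$, which changes the divergence from $u$ by at most $G(\log m)/m$. Hence
$$
\mu(L_x)\ge(m+1)^{-2G}e^{-mD_\sigma(x/m)}.
$$
Since $M\le m^2$, the second bound in (12) follows. For the first, apply the same tail bounds under $H_0$ with the adverse ranking $\sigma_0$, and use (8) and the lower bound on $\mu(x)$.

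The values in (6) sum to one. They are nonnegative on $E$, and they are nonnegative off $E$ because $\alpha\le\mu(x)$.

*Step 2: The error vanishes linearly at $H_0$.* Let $r$ be the range of the log odds for binary outcomes, or of the means for normal outcomes. Put
$$
\gamma=\Pr_\theta(E)-\alpha,\qquad\delta=5M^2\epsilon\min(r,1).
$$
We claim that
$$
-\gamma\le\delta\mu(x),\qquad\text{and}\qquad\gamma\le\delta\mu(L_x)\ \text{ if }\sigma\text{ is adverse}. \tag{13}
$$
For $r\ge M^{-2}$, this follows from (12). For $r<M^{-2}$, it suffices to show that $|\gamma|\le\delta\mu(x)$.

For binary outcomes, the conditional likelihood ratio against $H_0$ lies in $[e^{-Mr},e^{Mr}]$. Thus $|\gamma|\le2Mr\alpha\le\delta\mu(x)$.

For normal outcomes, the likelihood ratio of the outcomes centered at their block mean is $\Lambda=\exp(bW-b^2/2)$. Here $W$ is standard normal under $H_0$ and $0\le b\le r\sqrt M$. For large $m$, we have $|\Lambda-1|\le4bM$ on $\{|W|\le M\}$. In general, $|\Lambda-1|\le b(|W|+1)e^{|W|+1}$, so the complement contributes at most $be^{-M^2/4}$ to the null expectation of $|\Lambda-1|$. Since $\mu(x)\ge G^{-m}$, for large $m$,
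$$
|\gamma|\le4bM\alpha+be^{-M^2/4}\le5bM\epsilon\mu(x)\le\delta\mu(x).
$$

*Step 3: The loss from the transfer step.* By (6),
$$
\mathbb E_\theta Q(L)-\mu(L)=\begin{cases}\gamma\,\mu(T\setminus L),&x\in L,\\-\gamma\,\mu(T\cap L),&x\notin L.\end{cases}
$$
If $x\in L$ and $\sigma$ is not adverse, then $T\subseteq L$ and the difference is zero. If $x\in L$ and $\sigma$ is adverse, use (13) and $L_x\subseteq L$. If $x\notin L$, use (13) and $\mu(x)\le\mu(L^c)$. In every case,
$$
\mathbb E_\theta Q(L)-\mu(L)\le\delta\,\mu(L)\mu(L^c). \tag{14}
$$

*Step 4: The gain from the comparison step.* Let $g_i$ be the probability that $m-1$ equally randomized assignments, together with one assignment to group $i$, form a composition in $L$. These numbers are nondecreasing from the best group to the worst. Let $Y^{(i)}$ be a randomly chosen outcome of group $i$ in the preceding block, and put
$$
c_{ij}=\Pr_\theta(Y^{(i)}>Y^{(j)})-\Pr_\theta(Y^{(i)}<Y^{(j)}).
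$$
The comparison step gives $L$ the probability
$$
\mu(L)-G^{-2}\sum_{i\text{ ranked before }j}c_{ij}(g_j-g_i). \tag{15}
$$
We show that these $c_{ij}$ are nonnegative, and that $c_{\sigma(1)\sigma(G)}\ge\min(r,1)/(2M^2)$.

For normal outcomes, $Y^{(i)}-Y^{(j)}$ is independent of $s$. Hence $c_{ij}=2\Phi\{(\theta_i-\theta_j)/\sqrt2\}-1$, and both claims follow.

For binary outcomes, let $r_{ij}\ge0$ be the difference in log odds. Exchanging the two outcomes shows that
$$
c_{ij}=(1-e^{-r_{ij}})\Pr_\theta(Y^{(i)}=1,Y^{(j)}=0).
$$
Fix one patient in the best group and one in the worst. Since $0<s<M$, any outcome sequence can be changed by at most two swaps into one where the first patient has a success and the second a failure. Neither swap lowers the probability of the sequence, and each resulting sequence has at most $M^2$ preimages. For this pair of groups, the last probability is thus at least $M^{-2}$. The claim follows from $1-e^{-r}\ge\min(r,1)/2$.

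The Efron–Stein inequality bounds the variance of a function of independent variables by half the sum of its expected squared changes when one variable is resampled (Efron and Stein, 1981). Apply it to the indicator of $L$, viewed as a function of $m$ uniform assignments. Resampling one assignment can change the indicator only if replacing the best group by the worst does. Therefore
$$
\mu(L)\mu(L^c)\le\frac m2\,(g_{\sigma(G)}-g_{\sigma(1)}).
$$
So (15) falls short of $\mu(L)$ by at least $\min(r,1)\mu(L)\mu(L^c)/(G^2mM^2)$.

*Step 5: Combining the steps.* The comparison step has probability $1/m$. By (14) and Step 4,
$$
\Pr_\theta(X_{k+1}\in L)-\mu(L)\le\min(r,1)\,\mu(L)\mu(L^c)\Big\{5M^2e^{-\sqrt m/2}-\frac1{G^2m^2M^2}\Big\}.
$$
Since $M\le m^2$, the term in braces is negative for large $m$. ∎

Equally randomized blocks satisfy (9) with equality. Lemmas 1 and 2 therefore prove all dominance claims in Theorem 2, whichever rule is used to choose $\tilde\rho$.

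## Appendix D: Asymptotic allocation proportions

We now complete the proof of Theorem 2. Under $H_0$, we have $\mathcal R(\theta)=\{u\}$, and convergence follows from Theorem 1. Fix $\theta\notin H_0$. Constants below may depend on $\theta$.

**Lemma 3.** *Let $\theta'$ and $\theta''$ equal $\theta+O(\kappa^3)$, let $\rho\in\mathcal R(\theta')$, and let $\rho'$ be a probability vector with*
$$
\rho'=(1-\kappa)\rho+\kappa u+\kappa^2\theta^\circ+O(\kappa^3).
$$
*There is a $c>0$ such that the following hold for small $\kappa$, uniformly in $\rho$.*

*(i) If $\theta\in\Theta_\sigma$, the $j$th leading sum of $\rho'$ is at least $j/G+c\kappa^2$ for $1\le j<G$.*

*(ii) If $\theta\notin\Theta_\sigma$, then $J_\sigma(\rho',\theta'')\ge D_\sigma(\rho')+c\kappa$.*

*In particular, $\rho'\in\mathcal R(\theta'')$.*

*Proof.* In case (i),
$$
D_\sigma(\rho)\le J_\sigma(\rho,\theta')\le\sum_i\rho_id(\theta_i',\theta_i)=O(\kappa^6).
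$$
By Pinsker's inequality, the $j$th leading sum of $\rho$ is at least $j/G-O(\kappa^3)$. The leading sums of $\theta^\circ$ are positive for $j<G$, because $\theta$ is ordered and not constant. This proves (i), which implies $D_\sigma(\rho')=0$.

In case (ii), write $\rho'=(1-\kappa)\rho+\kappa q$, where $q=u+O(\kappa)$ is a probability vector. Then $D_\sigma(q)=O(\kappa^2)$. Also $J_\sigma(q,\theta')\ge J_\sigma(u,\theta')/2$, which is bounded away from zero. Concavity of $J_\sigma-D_\sigma$ gives (ii) with $\theta'$ in place of $\theta''$. By the Lipschitz property in Appendix A.1, passing to $\theta''$ costs $O(\kappa^3)$. ∎

*The proposals are eventually adopted.* Consider stage $\ell$. Except with exponentially small probability, each opening block has at least $\ell m/(2G)$ patients per group. Any block with at least $\kappa m/(2G)=\ell^7/(2G)$ patients per group has all group means within $\kappa^3$ of $\theta$, except with probability $O(e^{-c'\ell})$ for some $c'>0$.

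Outside these exceptional events, and for large $\ell$, Lemma 3 applies with $\theta'=\tilde\theta$, $\rho=\tilde\rho$, and $\rho'=x/m$. Moreover, every $x_i$ is at least $\kappa m/(2G)$. Since $m^{-3/8}=\kappa^3$, part (i) shows that no ranking with $\theta\in\Theta_\sigma$ is adverse. For every other ranking, the second opening block gives
$$
J_\sigma(a,\hat\theta)\ge(\ell m/2)J_\sigma(u,\hat\theta)>m\log G+\sqrt m\ge mD_\sigma(x/m)+\sqrt m.
$$
By part (ii), a block with composition $x$ gives
$$
J_\sigma(x,\hat\theta)\ge mD_\sigma(x/m)+c\kappa m>mD_\sigma(x/m)+\sqrt m.
$$
In both cases $E$ occurs. The next composition then differs from $x$ with probability at most $1/m+\alpha+\mu(T^c)$, which is $O(\ell^{-8})$ by (12) and Hoeffding's inequality.

A union bound shows that all $\ell^2$ adaptive blocks have composition $x$, except with probability $O(\ell^{-6})$. By the Borel–Cantelli lemma, this holds in all large stages almost surely, together with $\tilde\theta=\theta+O(\kappa^3)$. The opening blocks form a fraction $O(1/\ell)$ of their stage, and each stage forms a fraction $O(1/\ell)$ of the trial so far. Since $x/m=\tilde\rho+O(\kappa)$, it remains to find the limit of $\tilde\rho$.

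*The targets converge.* Apply Lemma 3 with $(\theta',\theta'')$ equal to $(\theta,\tilde\theta)$ and to $(\tilde\theta,\theta)$. It shows that $\mathcal R(\theta)$ and $\mathcal R(\tilde\theta)$ are within Hausdorff distance $O(\kappa)$. By (7),
$$
\tilde\rho^\top\theta\le V(\theta)+O(\kappa),\qquad
\tilde\rho^\top\theta-\sqrt\kappa\,\|\tilde\rho\|^2\ge V(\theta)-\sqrt\kappa\,\|\rho^*\|^2-O(\kappa).
$$
Hence every limit point of $\tilde\rho$ lies in $\mathcal R(\theta)$, attains $V(\theta)$, and has norm at most $\|\rho^*\|$. It must equal $\rho^*$, which proves (a).

For (c), replace (7) by the point of $\mathcal R(\tilde\theta)$ nearest to the prescribed $\rho$. The Hausdorff bound gives $\tilde\rho\to\rho$.

*Wald inference.* The martingales $\sum_{t\le n}\mathbf 1(A_t=i)(Y_t-\theta_i)$ have zero predictable covariations and increments with bounded conditional fourth moments. Their predictable variances, divided by $n$, converge to $\rho_i^*(\theta)$ times the outcome variance in group $i$. These limits are deterministic, and they are positive by Appendix A.1. The multivariate martingale central limit theorem and Slutsky's lemma give (b), including under $H_0$. ∎
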